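# Oracle inequalities for shape similarity over an unknown network in time-varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network penalties for time-varying coefficient models pull the values of adjacent coefficient functions together, and they take the network as an input. We study similarity of shapes, with arbitrary amplitudes and signs, when the network is unknown. There are $N$ subjects with boundedly many visits and $p$ well-conditioned sub-Gaussian covariates. At most $s$ coefficient functions are nonzero, and they lie jointly in a Sobolev ball of order $r$. The errors satisfy a centring condition and have some mass near zero, but need no moments. For every network and every amplitude vector, we give a lower bound on the minimax risk of an oracle that knows both. One polynomial-time estimator, given no network, has risk at most a constant times the sum of this bound, taken at the best network, and $\{s\log^3(pN)/N\}^{4r/(4r+1)}$. Exhaustive search reduces the second term to $s\log(pN)/N$. When $p\ge s^2$, and $s$, $p$ and $N/s$ grow as powers of $N$, revealing the network does not improve the minimax rate. Under the bipartite planted clique conjecture, it improves the polynomial-time rate by logarithmic factors at most.

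**Keywords:** Longitudinal data; network learning; oracle inequality; robustness; semidefinite programming

## 1. Introduction

In a longitudinal study, subject $i$ is seen at times $t_{im}\in[0,1]$. Each visit gives a response $Y_{im}$ and covariates $X_{im}\in\mathbb R^p$. Effects that change over time are described by

$$Y_{im}=X_{im}^\top\beta(t_{im})+\epsilon_{im},\qquad i=1,\dots,N,\quad m=1,\dots,M_i. \tag{1}$$

Fang et al. [1] fit (1) with a robust loss and a Laplacian penalty, which makes coefficient functions close when their covariates are adjacent in a network. They end by proposing similarity of shapes, in place of values, for further study. Two related covariates may well act on the same schedule with very different strengths.

The existing theory that we know leaves this problem open. Network-penalized regression [2–4] compares values, over a network supplied in advance. Minimax theory for sparse varying coefficient models [5] assumes no relation between the functions. Principal and reduced-rank models [6,7] need all functions to lie in one small subspace, and homogeneity pursuit [8] needs groups of equal functions. Laplacians can be learned from smooth signals [9,10], but we know of no guarantee that a learned network estimates as well as the best one.

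We show that shape similarity can be exploited without knowing the network. Theorem 2.1 bounds from below the risk of an oracle that knows the network, the support and all amplitudes. Theorem 2.2, the main result, gives one polynomial-time estimator that competes with all these oracles at once. It loses a constant factor and an additive term, neither of which depends on the network. No spectral gap, cluster separation or minimum signal is assumed. Theorem 2.3 and Corollary 2.4 give regimes in which the additive term is necessary up to logarithms, assuming hardness of bipartite planted clique.

Two observations drive the main proof. First, any network can be replaced by an equally useful one whose degrees are bounded by the squared amplitudes, and such networks can be learned by a semidefinite program. Second, the unknown signs can be relaxed to a correlation matrix that never has to be rounded.

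Several tools are borrowed: greedy selection [11], Kron reduction [12], spectral sparsification [13], and the use of Grothendieck's inequality to analyse semidefinite programs [14]. Hadamard products with a Laplacian are used as a relaxation in [15]. The hardness proof follows the pattern of [16,17], and related computational gaps in clustering are studied in [18].

Section 2 gives the method and the theorems, Section 3 gives examples, and Section 4 concludes. Proofs are in the appendices.

## 2. Methods

We write $|\cdot|$ for the Euclidean or Frobenius norm. For functions, $\|\vartheta\|^2=\int_0^1|\vartheta(t)|^2dt$ and $\|\vartheta\|_\infty=\sup_t|\vartheta(t)|$. Further, $D_v=\mathrm{diag}(v)$, $\circ$ is the entrywise product, and $n_-(\cdot)$ counts negative eigenvalues. A correlation matrix is a positive semidefinite matrix with unit diagonal. Fix an integer $r\ge1$, let $N\ge 3$, and put

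$$\alpha=\frac{2r}{2r+1},\qquad \Lambda=\log(pN).$$

### 2.1. Shape-adaptive estimation

Write $\beta_j=c_jf_j$, with *amplitude* $c_j=\|\beta_j\|$ and *shape* $f_j$, $\|f_j\|=1$. A network is a set of weights $a_{jk}=a_{kj}\ge0$. We identify it with its Laplacian $L$, given by $v^\top Lv=\sum_{j<k}a_{jk}(v_j-v_k)^2$. The shape roughness of $\beta$ is

$$\mathrm{Sh}_L(\beta)=\min\sum_{j<k}a_{jk}\delta_{jk},\qquad \delta_{jk}=1-\langle f_j,f_k\rangle^2,$$

where the minimum is over the shapes assigned to the zero functions. Multiplying any $\beta_j$ by a nonzero number leaves it unchanged.

*Basis and loss.* Divide $[0,1]$ into $K$ equal cells. Let $\mathbb S_K$ be the piecewise polynomials of degree less than $r$. Let $\phi$ be an orthonormal basis of $\mathbb S_K$ whose members are each supported in one cell. We identify $\vartheta\in\mathbb S_K^p$ with its $p\times rK$ coefficient matrix. The loss is $\rho(y)=\log\cosh y$, a smoothed absolute deviation.

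Take a batch of $n$ subjects, with empirical measure $\mathbb P_n$ of their first visits, and a set $U\subseteq\{1,\dots,p\}$. Let $\hat\theta$ minimize $\mathbb P_n\rho(Y-X^\top\vartheta(t))$ over the $\vartheta\in\mathbb S_K^p$ whose rows outside $U$ vanish. Set

$$\hat\Xi=\hat\theta+\mathbb P_n\big[\tanh(Y-X^\top\hat\theta(t))\,X\phi(t)^\top\big].$$

The rows of $\hat\Xi$ in $U$ are fitted coefficients, and its other rows are scores. Two independent batches give $\hat\Xi,\hat\Xi'$ and the norm estimates

$$\nu(v)=\max\{\langle v^\top\hat\Xi,\,v^\top\hat\Xi'\rangle,0\}^{1/2},\qquad v\in\mathbb R^p.$$

Split the subjects into five nearly equal parts, one for each of Steps 1–3 and two for Step 4. Run Steps 1–3 for all integers $1\le s\le p$, $0\le d\le p$ and $1\le K\le N$. Below, $\mathbf e_j$ is the $j$th coordinate vector, and $C_0$ is a large constant depending only on $r$ and on the constant $A$ of Section 2.2.

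**Step 1 (screening).** Start from $U=\emptyset$ and perform $\lceil C_0\log N\rceil$ rounds, each with two new batches of equal size. In each round, add to $U$ the $s$ indices $j\notin U$ with the largest $\nu(\mathbf e_j)$, or all of them if fewer remain.

**Step 2 (network).** With two new batches, compute for $j,k\in U$

$$b_j=\nu(\mathbf e_j)+1/N,\qquad \hat\delta_{jk}=\min_\pm\,\nu(\mathbf e_j/b_j\pm\mathbf e_k/b_k)^2 .$$

Over networks $L$ on $U$, vectors $u\ge0$ and matrices $W\succeq0$, with $G=L+D_u$, solve

$$\min\ \sum_{j<k}a_{jk}\hat\delta_{jk}+\sum_ju_j\quad\text{s.t.}\quad G\succeq D_b(I-W)D_b,\quad \mathrm{tr}\,W\le d,\quad G_{jj}\le2b_j^2. \tag{2}$$

Call the solution $\hat G$, and pass $(U,b,2\hat G)$ to Step 3.

**Step 3 (signs).** Given a triple $(U,b,G)$, let $P$ project onto the eigenvectors of $D_b^{-1}GD_b^{-1}$ with eigenvalues below 1. Compute $\hat\theta,\hat\theta'$ on $U$ from two new batches, and solve

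$$\max\ \langle H\circ P,\ \hat\theta\hat\theta'^\top\rangle\quad\text{over correlation matrices }H\text{ on }U. \tag{3}$$

Let $V\subseteq\mathbb R^U\subseteq\mathbb R^p$ be spanned by the eigenvectors of $\hat H\circ P$ with eigenvalues above $1/2$.

**Step 4 (refitting).** For each resulting pair $(V,K)$, minimize the loss on the fourth part over $V$-valued $\vartheta\in\mathbb S_K^p$, subject to $K\int_{\text{cell}}|\vartheta|^2\le C_0$ on every cell. Return the fit $\hat\beta$ with the smallest loss on the fifth part. If $N$ is too small to form the batches, return zero.

We also define an exhaustive estimator $\tilde\beta$, which is given $s$. For each $K\le N$, it replaces Steps 1–2 by the list of all triples $(U,b,L+D_u)$ such that:

- $|U|=s$ and $b_j\in\{1/N,2/N,\dots,1\}$;
- $L$ has at most $4s$ edges;
- all $a_{jk}$ and $u_j$ lie in $N^{-1}\mathbb Z\cap[0,18]$.

### 2.2. Oracle properties

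Fix $A\ge4$. We use four conditions.

**(C1)** Subjects are independent, $1\le M_i\le A$, and every visit has the law of $(t,X,\epsilon)$. Dependence within a subject is arbitrary.

**(C2)** The density of $t$ lies in $[1/A,A]$. For every unit vector $v$, $E[(v^\top X)^2\mid t]\ge1/A$ and $E[\exp\{(v^\top X)^2/A\}\mid t]\le2$.

**(C3)** $E[X\tanh\epsilon\mid t]=0$ and $\Pr(|\epsilon|\le A\mid t,X)\ge1/A$.

**(C4)** $\beta$ has a weak $r$th derivative, with $\|\beta\|\le1$ and $\|\beta^{(r)}\|\le1$.

The law of $X$ is unknown and may change with $t$. The first part of (C3) holds for conditionally symmetric errors. It also holds when, given $t$, $X$ is centred and independent of $\epsilon$. The Cauchy-contaminated errors of [1] are covered.

We begin with the oracle. For a network $L$, amplitudes $c$ with $|c|\le1$, and $R\ge0$, let $\mathcal F(L,c,R)$ consist of the $\beta$ that satisfy (C4), $\|\beta_j\|=c_j$ for all $j$, and $\mathrm{Sh}_L(\beta)\le R$. Define

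$$\Psi(L,c,R)=\inf_{x\ge0,\ u\ge0}\left\{xR+\sum_ju_j+\left(\frac{n_-(xL+D_u-D_c^2)}{N}\right)^{\alpha}\right\}. \tag{4}$$

The first term is a smoothing bias. The second allows weak variables to be given up. The eigenvalue count is the number of functions left to estimate.

In the *Gaussian model*, all visits are independent, $t$ is uniform, $X\sim\mathcal N(0,I)$ and $\epsilon\sim\mathcal N(0,1)$, with $t,X,\epsilon$ independent.

**Theorem 2.1.** *There is $\kappa=\kappa(r,A)>0$ such that, in the Gaussian model with $M_i\le A$, for every $L$, $c$ and $R$,*

$$\inf_{\check\beta}\ \sup_{\beta\in\mathcal F(L,c,R)}E\|\check\beta-\beta\|^2\ \ge\ \kappa\,\Psi(L,c,R).$$

*The infimum is over all estimators, which may use $L$, $c$ and $R$.*

For $\beta$ with amplitudes $c$, the benchmark at the best network is

$$\Psi^*(\beta)=\inf_L\Psi\big(L,c,\mathrm{Sh}_L(\beta)\big).$$

**Theorem 2.2.** *Assume (C1)–(C4), and let $\beta$ have at most $s$ nonzero components, $1\le s\le p$. There is $C=C(r,A)$ such that*

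$$\text{(a)}\qquad E\|\hat\beta-\beta\|^2\le C\left\{\Psi^*(\beta)+\left(\frac{s\Lambda^3}{N}\right)^{4r/(4r+1)}\right\},$$

$$\text{(b)}\qquad E\|\tilde\beta-\beta\|^2\le C\left\{\Psi^*(\beta)+\frac{s\Lambda}{N}\right\}.$$

On $\mathcal F(L,c,R)$ we have $\Psi^*\le\Psi(L,c,R)$. So whenever $\Psi(L,c,R)$ dominates the additive term, an estimator that is told none of $L$, $c$ and $R$ attains the oracle's minimax rate.

### 2.3. Computation

The estimator $\hat\beta$ uses polynomially many eigendecompositions and convex programs of polynomial size. As is customary, we count these as polynomial-time operations and ignore numerical precision.

The bipartite planted clique problem concerns a $q\times K$ matrix of independent fair bits. Under the alternative, a uniformly chosen $k\times l$ submatrix is filled with ones. The conjecture [17] is as follows: if $q$ and $K$ are polynomially related, $k=o(\sqrt q)$ and $l=o(\sqrt K)$, then no randomized polynomial-time test has both error probabilities tending to zero.

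**Theorem 2.3.** *Assume this conjecture. Fix $\varepsilon>0$, and let $N^\varepsilon\le s\le N^{1-\varepsilon}$, $s\le p\le N^{1/\varepsilon}$ and $d=\lceil s/\sqrt p\rceil$. Consider the models satisfying (C1)–(C4) with at most $s$ nonzero coefficient functions, of which at most $d$ are distinct. No randomized polynomial-time estimator has maximal risk*

$$o\big\{(s/N)^{4r/(4r+1)}/\log^4N\big\}$$

*over these models.*

These models have $\Psi^*\le(d/N)^\alpha$, by Example I below. Hence the additive term in Theorem 2.2(a) is necessary, up to logarithms, once $\min(s^2,p)$ exceeds $(N/s)^{2/(4r+1)}$ by a power of $N$.

**Corollary 2.4.** *Let $N^\varepsilon\le s\le N^{1-\varepsilon}$ and $s^2\le p\le N^{1/\varepsilon}$, with $N\to\infty$. Let $L$ and $R$ be arbitrary and known. Consider the models satisfying (C1)–(C4) with at most $s$ nonzero functions and $\mathrm{Sh}_L(\beta)\le R$. Let $\bar\Psi$ be the supremum of $\Psi(L,c,R)$ over $s$-sparse $c$ with $|c|\le1$.*

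*(a) The minimax risk has order $\bar\Psi+s\Lambda/N$.*

*(b) Under the conjecture, the best polynomial-time rate is $\bar\Psi+(s/N)^{4r/(4r+1)}$, up to logarithmic factors in the second term.*

*Both rates are attained without using $L$ or $R$.*

## 3. Examples

**Example I (groups of similar shapes).** Suppose the nonzero functions form $d$ groups, with $\delta_{jk}\le\delta$ inside each group. Within a group $B$, put $a_{jk}=c_j^2c_k^2/\sum_{i\in B}c_i^2$. Then $L-D_c^2$ has one negative eigenvalue per group, so

$$\Psi^*(\beta)\le\delta+(d/N)^\alpha$$

for all amplitudes and signs. By comparison, the empty network with amplitudes $s^{-1/2}$ has $\Psi\asymp(s/N)^\alpha$ for $s\le N$.

Take $r=2$, $s=N^{1/2}$, $p=N$, $\delta=0$ and $d$ bounded. Up to logarithms, the rate is $N^{-2/5}$ without shape structure, $N^{-4/9}$ for $\hat\beta$, and $N^{-1/2}$ for $\tilde\beta$.

**Example II (gradually changing shapes).** Suppose the shapes lie on an unknown curve of length one in $L^2$. They need not have low rank or form separated clusters. Cutting the curve into $d$ pieces gives $\delta\le d^{-2}$ in Example I. Optimizing over $d$ gives $\Psi^*(\beta)\le CN^{-2r/(3r+1)}$.

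**Example III (similar values).** Let $\mathcal E=\sum_{j<k}a_{jk}\|\beta_j-s_{jk}\beta_k\|^2$ with $s_{jk}=\pm1$, as in the penalty of [1]. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the unsigned Laplacian $L$. If $\mu_{d+1}>0$, then

$$\Psi^*(\beta)\le4\mathcal E/\mu_{d+1}+(d/N)^\alpha .$$

To see this, put $x=1/\mu_{d+1}$, $a'_{jk}=2xa_{jk}\min(c_j,c_k)^2$ and $u_j=2x\sum_ka_{jk}(c_j-c_k)^2$. For $c_j\ge c_k$,

$$(c_jv_j-c_kv_k)^2\le2c_k^2(v_j-v_k)^2+2(c_j-c_k)^2v_j^2 .$$

Hence $L'+D_u\succeq xD_cLD_c$, and $n_-(L'+D_u-D_c^2)\le d$. The bound follows because $\|\beta_j\pm\beta_k\|^2\ge(c_j-c_k)^2+c_jc_k\delta_{jk}$.

## 4. Conclusion

Under (C1)–(C4), shape similarity can be used as effectively as by an oracle that knows the best network, up to a constant factor and an additive cost. In the regime of Corollary 2.4 that cost must be paid, up to logarithms, even when the network is known. The polynomial-time lower bounds are conditional, and all other results are unconditional.

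We have not determined the best polynomial-time rate for a known network when $p<s^2$. Dense sampling, with $M_i\to\infty$, is also not covered. The estimator is designed for the proof and has not been tested numerically.

## Appendix 1. Proofs of Theorems 2.1 and 2.2

The constants $C,\kappa>0$ depend only on $r$ and $A$ and may change between occurrences. "With high probability" means with probability at least $1-C(pN)^{-2}$. A subscript $J$ selects the rows in $J$.

### Proof of Theorem 2.1

Write $\Psi=\Psi(L,c,R)$. Taking $x=0$ and $u_j=c_j^2$ shows that $\Psi\le1$. Assume $\Psi>0$, and put $K=\lceil\Psi^{-1/(2r)}\rceil$ and $\tau=K/N$.

*A least favourable covariance.* Consider the semidefinite program

$$\max\ \mathrm{tr}(D_c^2\Sigma)\quad\text{s.t.}\quad\Sigma\succeq0,\quad\Sigma_{jj}\le1,\quad\langle L,\Sigma\rangle\le R,\quad D_c\Sigma D_c\preceq\tau I .$$

Its dual minimizes $xR+\sum_ju_j+\tau\,\mathrm{tr}\,W$ over $x,u\ge0$ and $W\succeq0$ with $xL+D_u+D_cWD_c\succeq D_c^2$. The dual is strictly feasible, so the two values agree.

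At a dual feasible point, $2xL+2D_u-D_c^2\succeq D_c(I-2W)D_c$. The left side therefore has $d\le2\,\mathrm{tr}\,W$ negative eigenvalues. By Young's inequality,

$$(d/N)^\alpha=(\tau d)^\alpha(K^{-2r})^{1-\alpha}\le\tau d+\Psi/3 .$$

Using $(2x,2u)$ in (4) shows that the dual objective is at least $\Psi/3$. After scaling down, we obtain a feasible $\Sigma$ with $\mathrm{tr}(D_c^2\Sigma)=v:=\Psi/3$.

*The prior.* Let $\xi_1,\dots,\xi_K$ be independent $\mathcal N(0,\Sigma)$ vectors. For a small constant $\gamma>0$, put

$$w(t)=\gamma\sqrt{2/K}\sum_{k=1}^K\xi_k\cos(\pi kt),\qquad f_j=\frac{1+w_j}{\|1+w_j\|},\qquad\beta_j=c_jf_j,\qquad z=D_cw .$$

The Gaussian element $z$ has $E\|z\|^2=\gamma^2v$. Its largest covariance eigenvalue satisfies $\lambda_{\max}\le\min(\gamma^2/N,\gamma^2v)$.

We have $\|1+w_j\|^2=1+\|w_j\|^2$, so $f_j$ is the projection of $1+w_j$ onto the unit ball. Hence

$$\|f_j-f_k\|\le\|w_j-w_k\|,\qquad\|f_j-1\|\le\|w_j\|,\qquad\|f_j-1-w_j\|\le\|w_j\|^2/2 .$$

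Also $\delta_{jk}\le\|f_j-f_k\|^2$ and $E\|w_j\|^4\le3\gamma^4\Sigma_{jj}$. It follows that

$$E\,\mathrm{Sh}_L(\beta)\le\gamma^2R,\qquad E\|\beta^{(r)}\|^2\le(\pi K)^{2r}\gamma^2v\le C\gamma^2,\qquad E\|\beta-c-z\|^2\le\gamma^4v .$$

Let $\iota$ be the indicator of $\beta\in\mathcal F(L,c,R)$. Markov's inequality gives $\Pr(\iota=0)\le C\gamma^2$.

*Information.* Compare the law of the data with its law under the constant coefficient $c$. This bounds the mutual information between $z$ and the data by $\frac12AN\,E\|\beta-c\|^2\le\frac12AN\gamma^2v$. Revealing $\iota$ adds at most its entropy $\mathrm{Ent}(\iota)$.

A Gaussian coordinate with variance $\lambda$, about which the observation carries information $\mathcal I$, has mean squared error at least $\lambda e^{-2\mathcal I}\ge\lambda-2\lambda_{\max}\mathcal I$. For independent coordinates these informations sum to at most the total. Applying this to $\check z=\iota(\check\beta-c)$ gives

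$$E\|\check z-z\|^2\ge\gamma^2v\{1-A\gamma^2-2\,\mathrm{Ent}(\iota)\}.$$

On the other hand, since $E\|z\|^4\le3(\gamma^2v)^2$,

$$E\|\check z-z\|^2\le2\sup_{\mathcal F}E\|\check\beta-\beta\|^2+2\gamma^4v+\gamma^2v\sqrt{3\Pr(\iota=0)} .$$

For small enough $\gamma$, the supremum is at least $\gamma^2v/4$. ∎

### Lemmas for Theorem 2.2

Let $S$ be a set of $s$ indices containing the support of $\beta$. Define

$$\ell(\vartheta)=E[\rho(Y-X^\top\vartheta(t))-\rho(\epsilon)].$$

Let $\theta^U$ minimize $\ell$ over the $\vartheta\in\mathbb S_K^p$ supported on $U$. Put

$$g^U=E[\tanh(Y-X^\top\theta^U(t))X\phi(t)^\top],\qquad\Xi=\theta^U+g^U .$$

The rows of $g^U$ in $U$ vanish. By (C4), $\|\beta\|_\infty\le C$, and $\beta$ is within $CK^{-r}$ of its projection onto $\mathbb S_K^p$.

**Lemma A.1.** *The functional $\ell$ is convex, with Hessian at most $C$. On each set $\{\|\vartheta\|_\infty\le C'\}$ its Hessian is at least some $\kappa(C')>0$, and $\ell(\vartheta)\asymp\|\vartheta-\beta\|^2$. Moreover, $\|\theta^U\|_\infty\le C$ and $\ell(\theta^S)\le CK^{-2r}$.*

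*Proof.* Let $\ell_t(v)=E[\rho(Y-X^\top v)-\rho(\epsilon)\mid t]$. By (C3), its gradient vanishes at $\beta(t)$. Its second derivative in a unit direction $a$ is $E[\mathrm{sech}^2(Y-X^\top v)(a^\top X)^2\mid t]$. This is at most $C$, and for every $y>0$ it is at least

$$A^{-1}\mathrm{sech}^2(A+y)\,E\big[(a^\top X)^2\,\mathbf 1\{|X^\top(v-\beta(t))|\le y\}\mid t\big].$$

For bounded $v$ and a large constant $y$, the last expectation is at least $1/(2A)$ by (C2). This proves the claims about $\ell$, and the bound on $\ell(\theta^S)$ follows.

Convexity now gives $\ell_t(v)\ge\kappa|v|-C$ for all $v$, while $\ell_t(0)\le C$. The problem defining $\theta^U$ separates over cells. Comparison with zero gives $K\int_{\text{cell}}|\theta^U|\le C$. Equivalence of norms for polynomials, applied to each $a^\top\theta^U$, bounds $\|\theta^U\|_\infty$. ∎

In Lemmas A.2, A.3 and A.5, the set $U$ is fixed, the batches have size $n\le N$, and

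$$|U|\le m,\qquad m\ge1,\qquad m\Lambda K^2\le\kappa_0n, \tag{A1}$$

where $\kappa_0$ is a small constant.

**Lemma A.2.** *We can write $\hat\Xi=\Xi+Z+\Delta$ with the following properties.*

*(a) Let $\Pi$ be a fixed orthogonal projection of rank $q$ on the space of $p\times rK$ matrices. If $x>0$ and $q+x=O(m\Lambda K)$, then $|\Pi Z|^2\le C(q+x)/n$ with probability at least $1-e^{-x}$.*

*(b) With high probability, $|\Delta_J|^2\le Cm\Lambda/n$ for all $|J|\le m$.*

*Proof.* Fix a cell, and let $\phi_0$ be its $r$ basis functions. Regard $\zeta=K^{-1/2}X\phi_0(t)^\top$ as a vector. Given $t$, it is sub-Gaussian with a bounded constant, and it vanishes outside an event of probability at most $A/K$.

Put $e=Y-X^\top\theta^U(t)$ and $\omega=(m\Lambda K/n)^{1/2}$, and define

$$\sigma(h)=K\,\mathbb P_n[\zeta\tanh(e-\langle\zeta,h\rangle)],\qquad\sigma_0=E\sigma(0),\qquad\xi=\sigma(0)-\sigma_0,$$

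$$\hat\Gamma=K\,\mathbb P_n[\zeta\zeta^\top\mathrm{sech}^2e],\qquad\Gamma=E\hat\Gamma .$$

Adding $K^{-1/2}h$ to this cell's block of $\theta^U$ gives the score block $K^{-1/2}\sigma(h)$. The block of $g^U$ is $K^{-1/2}\sigma_0$. By Lemma A.1, $\kappa I\preceq\Gamma\preceq CI$.

In fixed unit directions, the summands in $\sigma(0)$, $\hat\Gamma$ and $K\mathbb P_n\zeta\zeta^\top$ have $k$th moments at most $k!\,C^kK^{k-1}$. Apply Bernstein's inequality, with a union bound over cells, sets of rows and $1/4$-nets. With high probability, for all cells and all $|J|\le2m$,

$$|\xi_J|\le C\omega,\qquad\|(\hat\Gamma-\Gamma)_{JJ}\|_{\rm op}\le C\omega,\qquad\|(K\mathbb P_n\zeta\zeta^\top)_{JJ}\|_{\rm op}\le C. \tag{A2}$$

Let $\chi(y)=\min(y^2,|y|)$. This function is 2-Lipschitz, and

$$|\tanh(e-y)-\tanh e+y\,\mathrm{sech}^2e|\le\chi(y).$$

Fix a constant $C_1$. The constants $C'$ below may depend on it. Let $h$ be supported on $U$ with $|h|\le C_1\omega$, and put $y=\langle\zeta,h\rangle$. For $\lambda=1/(C'\omega^2)$,

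$$Ee^{\lambda\chi(y)^2}\le1+\lambda E[y^4e^{\lambda y^2}]\le1+C'\lambda\omega^4/K .$$

Thus $K\mathbb P_n\chi(y)^2\le C'(\omega^4+\omega^2Kx/n)$ with probability at least $1-e^{-x}$.

An $\omega^2$-net of these $h$ has at most $(C'N)^{rm}$ points. Take $x=C'm\Lambda$, and pass from the net to all $h$ by the Lipschitz property and (A2). With high probability, $K\mathbb P_n\chi(\langle\zeta,h\rangle)^2\le C'\omega^4$ for all such $h$ and all cells. The Cauchy–Schwarz inequality and (A2) then give

$$|(\sigma(h)-\sigma_0-\xi+\Gamma h)_J|\le C'\omega^2,\qquad|J|\le m. \tag{A3}$$

The rows of $\sigma_0$ in $U$ vanish. So when $|h|=C_1\omega$,

$$\langle\sigma(h),h\rangle\le(C\omega-\kappa C_1\omega+C'\omega^2)|h|<0,$$

provided $C_1$ is chosen large and then $\kappa_0$ small. By convexity, the empirical minimizer $\hat h$ lies inside this sphere, and $\sigma(\hat h)_U=0$. By (A3),

$$\hat h=\Gamma_{UU}^{-1}\xi_U+O(\omega^2),\qquad\sigma(\hat h)_J=(\sigma_0+\xi)_J-\Gamma_{JU}\Gamma_{UU}^{-1}\xi_U+O(\omega^2).$$

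Let $Z$ collect, over all cells, $K^{-1/2}$ times the terms linear in $\xi$. The squared remainders sum to at most $C\omega^4\le Cm\Lambda/n$, by (A1). This proves (b).

The matrix $Z$ is the image of the centred mean of $\tanh(e)X\phi(t)^\top$ under a deterministic linear map of norm at most $C$. A unit $a\in\mathbb S_K^p$ has $\|a\|_\infty\le C\sqrt K$. So the $k$th absolute moment of $\tanh(e)X^\top a(t)$ is at most $k!\,C^kK^{(k-2)/2}$ for $k\ge2$. Bernstein's inequality gives

$$\langle Z,a\rangle\le C\big(\sqrt{x/n}+\sqrt K\,x/n\big)$$

with probability at least $1-e^{-x}$. For $x=O(m\Lambda K)$, the right side is at most $C\sqrt{x/n}$ by (A1). A $1/2$-net in the range of $\Pi$ gives (a). ∎

For two batches, write $F=\Xi+\Delta$ and $F'=\Xi+\Delta'$. The pair $(F,Z)$ is independent of $(F',Z')$.

**Lemma A.3.** *With high probability there are $\varepsilon_j\ge0$ such that $\sum_{j\in J}\varepsilon_j^2\le Cm\Lambda\sqrt K/n$ for all $|J|\le m$, and*

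$$\big|\nu(v)-|v^\top\Xi|\big|\le\sum_j|v_j|\varepsilon_j$$

*for every $v$ with at most two nonzero entries.*

*Proof.* Apply Lemma A.2(a) conditionally on the other batch, with a union bound over pairs $j,k$. With high probability:

- the projections of $Z_j,Z_k$ onto $\mathrm{span}(F'_j,F'_k)$ have norms at most $C\sqrt{\Lambda/n}$;
- the same holds for the projections of $Z'_j,Z'_k$ onto $\mathrm{span}(\hat\Xi_j,\hat\Xi_k)$;
- $|Z_j|^2\le C(K+\Lambda)/n$.

Put $\varepsilon_j^0=|\Delta_j|+|\Delta'_j|+(\Lambda\sqrt K/n)^{1/2}$, $\bar\varepsilon=\sum_j|v_j|\varepsilon_j^0$ and $y=|v^\top\Xi|$. Then

$$\langle v^\top\hat\Xi,v^\top\hat\Xi'\rangle=\langle v^\top F,v^\top F'\rangle+\langle v^\top Z,v^\top F'\rangle+\langle v^\top\hat\Xi,v^\top Z'\rangle=y^2+O(y\bar\varepsilon+\bar\varepsilon^2).$$

Treating $y\le\bar\varepsilon$ and $y>\bar\varepsilon$ separately gives $|\nu(v)-y|\le C\bar\varepsilon$. Take $\varepsilon_j=C\varepsilon_j^0$ and use Lemma A.2(b). ∎

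Call a matrix *admissible* if it equals $L+D_u$ for a network $L$ and some $u\ge0$. Equivalently, it is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Given shapes $f_j$, define

$$\mathrm{cost}(L+D_u)=\sum_{j<k}a_{jk}\delta_{jk}+\sum_ju_j,\qquad\Omega=(\langle f_j,f_k\rangle^2)_{j,k}.$$

By Schur's product theorem $\Omega\succeq0$, and direct expansion gives

$$\mathrm{cost}(G)\le\langle G,\Omega\rangle\le2\,\mathrm{cost}(G). \tag{A4}$$

Put $\psi=\Psi^*(\beta)+1/N$. Absorbing $x$ into $L$ in (4), we fix shapes for $\beta$ and an admissible $G_0$ with

$$\mathrm{cost}(G_0)+(d/N)^\alpha\le\psi,\qquad d=n_-(G_0-D_c^2). \tag{A5}$$

We may assume that all $u_j$ in $G_0$ are positive, because increasing $u$ cannot increase $d$.

**Lemma A.4.** *Let $b\in\mathbb R^p$ be positive on $U$ and zero elsewhere. There is an admissible $G^*$ on $U$ with*

$$G^*_{jj}\le2b_j^2,\qquad n_-(G^*-D_b^2)\le d,\qquad\mathrm{cost}(G^*)\le8(\psi+|b-c|^2).$$

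*Proof.* Write $B=D_b$ and $G_1=2G_0+2D_{b-c}^2$. Then $G_1-B^2\succeq2(G_0-D_c^2)$, so $n_-(G_1-B^2)\le d$. Define

$$T=(G_1+B^2)^{-1},\qquad G_2=B^2-B^2TB^2,\qquad G^*=2G_2 .$$

The matrix $G_1+B^2$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $T$ is entrywise nonnegative. Since $(G_1+B^2)\mathbf 1\ge B^2\mathbf 1$ entrywise, we get $TB^2\mathbf 1\le\mathbf 1$. So $G_2$ is admissible, vanishes outside $U\times U$, and has $(G_2)_{jj}\le b_j^2$.

Next,

$$y^\top G_2y=\min_v\{v^\top G_1v+(v-y)^\top B^2(v-y)\}\le y^\top G_1y .$$

By (A4), $\mathrm{cost}(G_2)\le2\,\mathrm{cost}(G_1)$, which gives the cost bound.

Finally, $G^*-B^2=B(I-2BTB)B$. The matrices $BTB$ and $T^{1/2}B^2T^{1/2}$ have the same eigenvalues. By Sylvester's law of inertia, the number of these above $1/2$ is $n_-(T^{-1}-2B^2)=n_-(G_1-B^2)\le d$. ∎

**Lemma A.5.** *Run Step 3 on a fixed triple $(U,b,G)$ with $G$ admissible, and extend $b$ by zero outside $U$. Let $d'=n_-(G-D_b^2)$, and let $\Pi_V$ project onto $V$. Then $\dim V\le2d'$ and, with high probability,*

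$$\|\beta-\Pi_V\beta\|^2\le C\left\{\mathrm{cost}(G)+|b-c|^2+\|\theta^U-\beta\|^2+\frac{d'K+m\Lambda}{n}\right\}.$$

*Proof.* All matrices are restricted to rows in $U$. Put $Q=I-P$. By Sylvester's law $P$ has rank $d'$, and by construction $D_bQD_b\preceq G$.

For a correlation matrix $H$, the matrices $H\circ P$ and $H\circ Q$ are positive semidefinite and sum to $I$. Also $\mathrm{tr}(H\circ P)=d'$. Therefore

$$\dim V\le2d',\qquad I-\Pi_V\preceq2\,\hat H\circ Q. \tag{A6}$$

Define $\langle\vartheta,\vartheta'\rangle_H=\sum_{j,k}H_{jk}Q_{jk}\langle\vartheta_j,\vartheta'_k\rangle$. Its seminorm satisfies $\|\cdot\|_H\le\|\cdot\|$, and $\hat H$ minimizes $\langle\hat\theta,\hat\theta'\rangle_H$.

*A good feasible point.* Take $H^*=(\langle f_j,f_k\rangle)_{j,k\in U}$ and $\vartheta_j=b_jf_j$. Then $\|\vartheta\|_{H^*}^2=\langle D_bQD_b,\Omega\rangle\le2\,\mathrm{cost}(G)$. Hence

$$\|\theta^U\|_{H^*}\le\sqrt{2\,\mathrm{cost}(G)}+|b-c|+\|\theta^U-\beta\|. \tag{A7}$$

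*Noise, uniformly in $H$.* Grothendieck's inequality states that $|\langle H,M\rangle|\le2\max h^\top Mh'$ for every real matrix $M$ and correlation matrix $H$, the maximum being over sign vectors $h,h'$. For $M\succeq0$ the maximum is attained with $h=h'$. Put $\omega_1^2=(d'K+m\Lambda)/n$.

Let $\Pi$ project onto $\{QD_hF:h\in\mathbb R^U\}$. This space has dimension at most $m$ and is independent of $Z'$. Writing $H=\sum_ih_ih_i^\top$, we have

$$|\langle F,Z'\rangle_H|=\Big|\sum_i\langle QD_{h_i}F,\Pi D_{h_i}Z'\rangle\Big|\le\|F\|_H\Big(\sum_i|\Pi D_{h_i}Z'|^2\Big)^{1/2}.$$

The last sum is $\langle H,M\rangle$, where $M$ is the matrix of the quadratic form $h\mapsto|\Pi D_hZ'|^2$. So it is at most $2\max_h|\Pi D_hZ'|^2$, over sign vectors. By Lemma A.2(a) and a union bound over at most $2^m$ sign vectors, this is at most $C\omega_1^2$ with high probability. In the same way, $|\langle Z,F'\rangle_H|\le C\omega_1\|F'\|_H$ for all $H$.

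Grothendieck's inequality also gives

$$|\langle Z,Z'\rangle_H-\langle Z,Z'\rangle|=|\langle H,P\circ ZZ'^\top\rangle|\le2\max_{h,h'}\langle PD_hZ,D_{h'}Z'\rangle .$$

By Lemma A.2(a) with $q=rKd'$, we have $\max_h|PD_hZ|\le C\omega_1$ with high probability. Given $Z$, the same lemma with $q=1$ bounds the displayed maximum by $C\omega_1^2$.

By Lemma A.2(b), $F$ and $F'$ are within $C\omega_1$ of $\theta^U$. Combining these bounds, simultaneously for all $H$,

$$\big|\langle\hat\theta,\hat\theta'\rangle_H-\langle Z,Z'\rangle-\|\theta^U\|_H^2\big|\le C(\omega_1\|\theta^U\|_H+\omega_1^2).$$

The term $\langle Z,Z'\rangle$ does not depend on $H$. Optimality of $\hat H$ therefore gives $\|\theta^U\|_{\hat H}^2\le C(\|\theta^U\|_{H^*}^2+\omega_1^2)$. Now apply (A6), (A7) and the triangle inequality. ∎

**Lemma A.6.** *Applied to a fixed list of $n_0$ pairs $(V,K)$, Step 4 returns a uniformly bounded estimator with risk at most*

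$$C\min_{(V,K)}\left\{\|\beta-\Pi_V\beta\|^2+K^{-2r}+\frac{K\dim V}{N}\right\}+\frac{C\log(2n_0)}{N}.$$

*Proof.* All feasible functions have $\|\vartheta\|_\infty\le C$, so Lemma A.1 applies. Fix $(V,K)$, and let $\hat\vartheta$ be its fit. Let $\vartheta_0$ be the $L^2$ projection of $\beta$ onto the $V$-valued members of $\mathbb S_K^p$. It is feasible, and $\|\vartheta_0-\beta\|^2\le\|\beta-\Pi_V\beta\|^2+CK^{-2r}$.

Let $y\ge C\|\vartheta_0-\beta\|$, and suppose $\|\hat\vartheta-\vartheta_0\|\ge y$. By convexity, some feasible $\vartheta$ at distance exactly $y$ from $\vartheta_0$ has empirical loss no larger than that of $\vartheta_0$. Yet $\ell(\vartheta)-\ell(\vartheta_0)\ge\kappa y^2$. So the centred process of loss differences has absolute supremum at least $\kappa y^2$ on the ball of radius $y$ around $\vartheta_0$.

The loss is 1-Lipschitz. Symmetrization and the contraction principle [19, Theorem 4.12] bound the fourth moment of this supremum by

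$$Cy^4N^{-2}E|\Pi_VX\phi(t)^\top|^4\le Cy^4(K\dim V/N)^2 .$$

Hence $\Pr(\|\hat\vartheta-\vartheta_0\|\ge y)\le C(K\dim V/N)^2/y^4$. Integration gives

$$E\|\hat\vartheta-\beta\|^2\le C(\|\vartheta_0-\beta\|^2+K\dim V/N).$$

Now condition on the fits. For each fit $\vartheta$, the $k$th absolute moment of $\rho(Y-X^\top\vartheta(t))-\rho(\epsilon)$ is at most $k!\,C^k\ell(\vartheta)$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2n_0e^{-x}$, each validation mean is within $\ell(\vartheta)/2+Cx/N$ of $\ell(\vartheta)$. The selected fit then has $\ell\le3\min_\vartheta\ell(\vartheta)+Cx/N$. Integrating over $x$ completes the proof. ∎

### Proof of Theorem 2.2

**(a)** For a large constant $C_2$, put

$$\bar\psi=\psi+(C_2s\Lambda^3/N)^{4r/(4r+1)}.$$

If $\bar\psi>1$, the claim follows from boundedness. Otherwise, consider the run with the true $s$, with $d$ from (A5), and with $K=\lfloor\bar\psi^{-1/(2r)}\rfloor$.

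In this run $|U|\le m:=s\lceil C_0\log N\rceil$, and all batches have size $n\ge\kappa N/\log N$. The batches of Step 3 have size of order $N$. Since $r\ge1$,

$$s\Lambda^3K^2/N\le C_2^{-1}\bar\psi^{\,1-3/(4r)}\le C_2^{-1},$$

so (A1) holds. Moreover,

$$K^{-2r}\le C\bar\psi,\qquad dK/N\le\bar\psi,\qquad m\Lambda\sqrt K/n\le C\bar\psi .$$

Each lemma below is applied conditionally on the earlier batches.

*Step 1.* Put $\mathcal D(U)=\ell(\theta^U)-\ell(\theta^S)$, and let $J$ be the set added to $U$ in a round. Strong convexity between $\theta^U$ and $\theta^S$ gives $\mathcal D(U)\le C|g^U_{S\setminus U}|^2$. Lemma A.3 and the choice of $J$ give

$$|g^U_{S\setminus U}|\le|g^U_J|+C\sqrt{\bar\psi}.$$

A gradient step on the rows in $J$ gives $\mathcal D(U\cup J)\le\mathcal D(U)-\kappa|g_J^U|^2$. Together these yield, for some $\kappa\in(0,1)$,

$$\mathcal D(U\cup J)\le(1-\kappa)\mathcal D(U)+C\bar\psi .$$

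Here $\kappa$ does not depend on $C_0$, and $\mathcal D(\emptyset)\le C$. For $C_0\ge1/\kappa$, the final set therefore has $\mathcal D(U)\le C\bar\psi$. By Lemma A.1,

$$\|\theta^U-\beta\|^2\le C\bar\psi. \tag{A8}$$

*Step 2.* With $\varepsilon_j$ from Lemma A.3, put $\eta_j=\varepsilon_j+\|\theta_j^U-\beta_j\|+1/N$ for $j\in U$. Then $\sum_{j\in U}\eta_j^2\le C\bar\psi$, and

$$|b_j-c_j|\le\eta_j,\qquad\|\theta_j^U/b_j-f_j\|\le2\eta_j/b_j .$$

By (A8), $\sum_{j\notin U}c_j^2\le C\bar\psi$, so $|b-c|^2\le C\bar\psi$. Lemma A.3 also gives

$$\Big|\hat\delta_{jk}^{1/2}-\min_\pm\|f_j\pm f_k\|\Big|\le3\eta_j/b_j+3\eta_k/b_k .$$

Note that $\delta_{jk}\le\min_\pm\|f_j\pm f_k\|^2\le2\delta_{jk}$. Every $G$ feasible for (2) has $\sum_ka_{jk}\le2b_j^2$, and hence

$$\sum_{j<k}a_{jk}\big(\eta_j^2/b_j^2+\eta_k^2/b_k^2\big)\le2\sum_j\eta_j^2\le C\bar\psi .$$

Write $\widehat{\mathrm{cost}}$ for the objective of (2). It follows that, uniformly over feasible $G$,

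$$\widehat{\mathrm{cost}}(G)\le4\,\mathrm{cost}(G)+C\bar\psi,\qquad\mathrm{cost}(G)\le2\,\widehat{\mathrm{cost}}(G)+C\bar\psi .$$

The matrix $G^*$ of Lemma A.4 is feasible: take for $W$ the projection onto the eigenvectors of $D_b^{-1}G^*D_b^{-1}$ with eigenvalues below 1. Hence $\mathrm{cost}(\hat G)\le C\bar\psi$. Also $2\hat G-D_b^2\succeq D_b(I-2\hat W)D_b$, so $n_-(2\hat G-D_b^2)\le2d$.

*Steps 3 and 4.* Lemma A.5 gives $\dim V\le4d$ and $\|\beta-\Pi_V\beta\|^2\le C\bar\psi$. The events used fail with total probability at most $C/N$. The list has at most $p(p+1)N$ members. Lemma A.6 and boundedness therefore give $E\|\hat\beta-\beta\|^2\le C(\bar\psi+\Lambda/N)\le C\bar\psi$.

**(b)** Put $\bar\psi=\psi+C_2s\Lambda/N$. Again assume $\bar\psi\le1$, and take $K=\lfloor\bar\psi^{-1/(2r)}\rfloor$. Then $K^2\le1/\bar\psi$, so (A1) holds in Step 3 with $m=s$. As before, $K^{-2r}+dK/N\le C\bar\psi$.

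Take $U=S$, and obtain $b_j$ by rounding $c_j$ up to a positive multiple of $1/N$. Then $b_j\le1$ and $|b-c|^2\le s/N^2$. Let $G^*=L^*+D_{u^*}$ be given by Lemma A.4.

By [13], every Laplacian $L^*$ on $s$ nodes admits a Laplacian $L'$ with at most $4s$ edges and $L^*\preceq L'\preceq9L^*$. The weights of $L'$ are at most $9\max_jL^*_{jj}\le18$. Round these weights and $u^*$ up to multiples of $1/N$, and call the resulting admissible matrix $G$.

The triple $(S,b,G)$ is on the list. Since $G\succeq G^*$, we have $n_-(G-D_b^2)\le d$. By (A4), $\mathrm{cost}(G)\le18\,\mathrm{cost}(G^*)+5s/N\le C\bar\psi$.

Lemmas A.1 and A.5 give $\dim V\le2d$ and, with high probability, $\|\beta-\Pi_V\beta\|^2\le C\bar\psi$. The list has at most $(pN)^{Cs}$ members, so Lemma A.6 completes the proof. ∎

## Appendix 2. Proofs of Theorem 2.3 and Corollary 2.4

### Proof of Theorem 2.3

Take $M_i=1$, and set

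$$K=\lceil(N/s)^{2/(4r+1)}\rceil,\qquad l=\Big\lfloor\frac{\sqrt K}{\log N}\Big\rfloor,\qquad k=\Big\lfloor\frac{s}{d\log N}\Big\rfloor,\qquad q=p-(d-1)k .$$

All four grow polynomially in $N$, and $q\ge p/2$. Also $k=o(\sqrt q)$ and $l=o(\sqrt K)$. We turn an estimator with the excluded risk into a test for bipartite planted clique with these parameters.

*Adding blocks.* Generate $d-1$ further blocks of $k$ rows each. Each block has ones in its own uniformly chosen set of $l$ columns, and fair bits elsewhere. Append these blocks to the input and permute the $p$ rows uniformly.

Under the alternative there are then $d$ exchangeable planted blocks $S_a\times E_a$ with disjoint row sets. Let $S_1\times E_1$ be the one from the input, and let $B$ be the indicator matrix of their union.

*Gaussian entries.* Put $\mu=1/\log N$. Let $\pi_1$ be $\mathcal N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. For large $N$ its density is at most twice the standard normal density. So $\pi_0=2\mathcal N(0,1)-\pi_1$ is a probability law. Both laws can be sampled by rejection.

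Replace each bit $i$ by a draw from $\pi_i$. A fair bit becomes exactly $\mathcal N(0,1)$, and $\pi_1$ is within $e^{-\kappa\log^2N}$ of $\mathcal N(\mu,1)$ in total variation. Under the alternative, the resulting matrix $O$ is therefore within $o(1)$ in total variation of $\mu B$ plus standard Gaussian noise.

*Regression data.* Let $\varphi$ be smooth and supported in $(0,1)$, with $\|\varphi\|=1$. Put $\varphi_e(t)=\sqrt K\varphi(Kt-e+1)$ for $e=1,\dots,K$. Draw independent uniform $t_i$ and standard normal $Y_i$, and define the $K\times N$ matrix

$$T_{ei}=Y_i\varphi_e(t_i)/\sqrt{2N}.$$

Its rows are orthogonal. Their squared norms have mean $1/2$ and variance $O(K/N)$. Since $K^2=o(N)$, we have $T^\top T\preceq I$ with probability tending to one. If this fails, the test accepts the null hypothesis. Otherwise let $X_1,\dots,X_N$ be the columns of

$$OT+O'(I-T^\top T)^{1/2},$$

where $O'$ is an independent standard Gaussian $p\times N$ matrix.

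Under the alternative, given $B$ and up to $o(1)$ in total variation, the observations are independent, with

$$X_i=\gamma(t_i)Y_i+\mathcal N(0,I),\qquad\gamma_j=\frac{\mu}{\sqrt{2N}}\sum_eB_{je}\varphi_e .$$

This is model (1) with $X\mid t\sim\mathcal N(0,I+\gamma\gamma^\top)$ and $\beta=\gamma/(1+|\gamma|^2)$. Given $(t,X)$, the error is centred Gaussian with variance $1/(1+|\gamma(t)|^2)$. We have

$$\|\gamma\|^2=\frac{\mu^2dkl}{2N}\asymp\frac{(s/N)^{4r/(4r+1)}}{\log^4N},\qquad\|\gamma^{(r)}\|^2\le CK^{2r}\|\gamma\|^2\to0 .$$

By the Sobolev inequality, all derivatives of $\gamma$ of order less than $r$ tend to zero uniformly. The chain rule gives $\|\beta^{(r)}\|\to0$, and $\|\beta-\gamma\|=o(\|\gamma\|)$. So for large $N$ the model belongs to the class in the theorem.

*The test.* Apply the estimator to obtain $\check\beta$. For each $j$, let $\hat E_j$ index the $l$ largest of the numbers $\langle\check\beta_j,\varphi_e\rangle$. Reject the null hypothesis if, for some $j$, at least $k$ input rows each have at least $0.9l$ ones in $\hat E_j$.

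Under the null hypothesis, rejection requires a $k\times l$ submatrix with at least $0.9kl$ ones. By Hoeffding's inequality, this has probability at most $q^kK^le^{-0.32kl}\to0$.

Under the alternative, work with the exact regression law above. The assumed risk bound gives $E\|\check\beta-\gamma\|^2=o(\|\gamma\|^2)$. By exchangeability of the blocks,

$$E\sum_{j\in S_1}\|\check\beta_j-\gamma_j\|^2=o(k\mu^2l/N).$$

So with probability tending to one, some $j\in S_1$ has squared error $o(\mu^2l/N)$. Pair the elements of $E_1\setminus\hat E_j$ with those of $\hat E_j\setminus E_1$. Each pair contributes at least $\mu^2/(4N)$ to that error. Hence $|E_1\setminus\hat E_j|=o(l)$, and the $k$ rows in $S_1$ cause rejection.

Both error probabilities tend to zero, contradicting the conjecture. ∎

### Proof of Corollary 2.4

Constants here may also depend on $\varepsilon$. The upper bounds follow from Theorem 2.2, and Theorem 2.1 gives the lower bound $\kappa\bar\Psi$.

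Constant coefficient functions have zero shape roughness on every network. A greedy packing gives $\exp\{\kappa s\log(p/s)\}$ sets of size $s$ whose pairwise intersections have size at most $s/2$. Scale their indicators to have squared norm $\kappa's\log(p/s)/N$, which is below one for large $N$. In the Gaussian model, the pairwise Kullback–Leibler divergences are at most $A\kappa's\log(p/s)$. For small $\kappa'$, Fano's inequality gives a lower bound of order $s\log(p/s)/N\asymp s\Lambda/N$. This proves (a).

For (b), $p\ge s^2$ gives $d=1$ in Theorem 2.3. All nonzero functions in those models are equal, so their shape roughness is zero on every network. The test can therefore run the estimator with the given $L$ and $R$, and the bound of Theorem 2.3 applies. ∎
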